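# Minimum-Time Receding Horizon Consensus of Input-Constrained Cascade Agents of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies receding horizon consensus under hard input bounds, when each agent measures only the positions of its neighbors and holds them constant while planning. The agents are heterogeneous, continuous-time, single-input cascades of first-order blocks ending in an integrator. With a suitable output as position, they include every controllable single-input linear system whose eigenvalues are real and include zero. Each agent repeatedly plans the fastest transfer to rest at a weighted average of its own and its neighbors' positions. We prove a comparison principle: however the target varies within an interval, the position stays between the time-optimal responses to the two endpoints. Consensus follows, without tuning, from all states at which every agent can be stopped. It holds on uniformly rooted switching digraphs with bounded delays, asynchronous sampling intervals bounded above and below, and weights bounded below. For integrator chains of a common order $n\ge2$ on a fixed graph with a spanning tree, continuous replanning gives exact consensus within a network-dependent constant factor of the centralized minimum time. In contrast, the infinite-horizon quadratic criterion, with any diagonal weights, fails for three double integrators on a suitable switching network.

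## I. INTRODUCTION

Consensus of first-order agents is well understood. Averaging never enlarges the interval occupied by the agents, and this property survives switching links and delays [1]–[3]. An agent with high-order dynamics and a bounded input cannot jump to an average, and while it moves its neighbors change their minds. We ask whether such agents agree if each simply steers *optimally* toward the average that it currently sees.

Receding horizon control (RHC) is the natural setting for this question. Ferrari-Trecate *et al.* [4] treated input-constrained single and double integrators on time-varying graphs through the geometry of optimal paths. Li and Yan [5] carried the idea of holding the neighbors' states over the horizon to general discrete-time linear agents. They stressed that one exchange of current states per step is enough to run the scheme, and that the cost is not directly a Lyapunov function. Their protocol is unconstrained, and their consensus conditions involve the eigenvalues of a fixed graph.

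Later schemes accommodate constraints by adding structure. In [6] the cost is designed from the graph by inverse optimality. Han *et al.* [7] handle heterogeneous constrained linear agents with switching and delays by exchanging auxiliary references, which run their own consensus protocol. Bai *et al.* [8] solve a coupled problem by primal–dual iterations at every step. Closest to our setting, Noroozi [9] imposes terminal convex-hull and contraction constraints together with a tie-breaking rule. Their feasibility is a hypothesis, for which explicit horizon conditions are given for single and double integrators. These works cover some systems and constraints that ours does not. None shows that an unmodified constrained optimal controller, driven by measured positions, gives consensus for agents of arbitrary order.

Minimum-time coordination has been studied for first-order agents [10] and double integrators [11]. For one integrator chain, nonovershooting stabilizers have been specially designed [12], and time-optimal feedback has been made robust to matched uncertainty [13]. Consensus needs something different: a bound on the position when the target is changed arbitrarily in mid-maneuver. The paper makes two main contributions.

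- We prove that, for the cascades (1) below, the worst target signal with values in $[a,b]$ is a constant one (Theorem 2). The bound is exact, and it is valid in every order and on the whole controllable region. To our knowledge this property of time-optimal control is new.
- We deduce that minimum-time RHC achieves consensus for these agents on uniformly rooted switching networks satisfying Assumption 2 (Theorem 3). No horizon, gain or terminal set has to be chosen. For integrator chains of a common order $n\ge2$ on a fixed graph, the consensus time under continuous replanning is optimal up to a network-dependent factor (Theorem 4). The quadratic criterion does not have the first of these properties (Proposition 1).

The proofs use the classical bound on the number of switchings [14], sign counting as in total positivity [15], nested intervals as in [1], [3], and a homogeneity argument as in [16].

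Section II states the problem, and Section III derives the protocol. Section IV proves the main theorems. Section V gives case studies, and Section VI concludes.

Throughout, $e_1=(1,0,\dots,0)^{\rm T}$. The indices $i,j$ label agents, and $l$ labels state components. The agent index is dropped in statements about one agent.

## II. Problem Formulation

There are $M$ agents. Each has its own order $n\ge1$ and its own dynamics

$$\dot x_l=x_{l+1}-g_l(x_l),\quad l=1,\dots,n,\qquad x_{n+1}:=u\in[u^-,u^+],\qquad y=x_1. \tag{1}$$

We call $y$ the *position*. Inputs are measurable.

**Assumption 1.** $u^-<0<u^+$ and $g_1\equiv0$. Each $g_l$ is $C^1$, with $g_l(0)=0$ and $s\,g_l(s)\ge-\kappa s^2$ for some $\kappa\ge0$.

Solutions therefore exist for all $t\ge0$, with input-independent bounds on bounded time intervals. The equilibria are the *rest states* $ce_1$, with $u=0$. Let $\mathcal D$ be the set of states that can be steered to rest in finite time.

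**Remark 1.** A controllable single-input pair $(A,B)$ with real eigenvalues $\mu_1=0,\mu_2,\dots,\mu_n$ is similar to (1) with $g_l(s)=-\mu_ls$. The position is then the output with transfer function $1/\det(sI-A)$. Positive eigenvalues are allowed. If there are none, then $\mathcal D=\mathbb R^n$ [17].

Agent $i$ replans at instants $0=t_i^0<t_i^1<\cdots$. At $t_i^k$ it receives positions from a neighbor set $\mathcal N_i^k\not\ni i$ and forms the target

$$w_i^k=\sum_{j\in\mathcal N_i^k\cup\{i\}}a_{ij}^k\,y_j(t_i^k-\tau_{ij}^k). \tag{2}$$

We put $y_j(t)=y_j(0)$ for $t<0$, and $w_i(t)=w_i^k$ on $[t_i^k,t_i^{k+1})$.

**Assumption 2.** There are constants $h,H,\gamma>0$ and $\tau\ge0$ such that

$$h\le t_i^{k+1}-t_i^k\le H,\qquad 0\le\tau_{ij}^k\le\tau,\qquad \tau_{ii}^k=0,$$

and the weights in (2) are at least $\gamma$ and sum to one.

The agents need not know these constants. Let $\mathcal G[s,t]$ be the digraph with an edge $j\to i$ whenever $j\in\mathcal N_i^k$ for some $t_i^k\in[s,t]$. The network is *uniformly rooted* if, for some $\Theta$, every $\mathcal G[t,t+\Theta]$ contains a spanning tree.

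**Definition 1.** The agents achieve *consensus* if there is $c\in\mathbb R$ such that $x_i(t)\to ce_1$ for all $i$.

## III. Distributed RHC Based Consensus Protocol

### A. Distributed RHC Scheme

**Problem 1.** Given a state $x\in\mathcal D$ and a target $w$, minimize $T$ over the solutions $\hat x$ of (1) with $\hat x(0)=x$ and $\hat x(T)=we_1$.

At $t_i^k$, agent $i$ solves Problem 1 for $x_i(t_i^k)$ and $w_i^k$. It applies the optimal input until $t_i^{k+1}$, using $u=0$ if it arrives earlier.

We call the optimal solution, continued at rest, the *plan* from $x$ to $w$. Its duration is $T(x,w)$, and its position at time $t\ge0$ is $Y(t;x,w)$.

**Remark 2.** As in [4], [5], the neighbors enter through one average, which is held during the prediction. An agent uses its own state and model, but nothing about the models, velocities or plans of the others.

### B. Specific Consensus Protocol

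An input is *bang-bang* if it is piecewise constant with values $u^\pm$. Its *arcs* are the maximal intervals on which it is constant. The next result is classical for linear systems [14], [17]. We prove it in the form needed here.

**Theorem 1.** Under Assumption 1, $\mathcal D$ is open, and the following hold for $x\in\mathcal D$ and $w\in\mathbb R$.

(a) Problem 1 has a unique solution. Its input is the only bang-bang input with at most $n$ arcs that steers $x$ to $we_1$.

(b) $T$ and the planned state are continuous in all their arguments. If a plan has exactly $n$ arcs, so do nearby plans, with the same first value and nearby switching times.

(c) For $w<b$, the difference $Y(t;x,b)-Y(t;x,w)$ is nondecreasing in $t$, from $0$ to $b-w$.

(d) There is a continuous function $\sigma:\mathcal D\to\mathbb R$ such that the plan to $\sigma(x)$ has fewer than $n$ arcs. If $w>\sigma(x)$, the plan to $w$ has exactly $n$ arcs, starts with $u^+$, and has $\dot Y>0$ inside its last arc. If $w<\sigma(x)$, it has exactly $n$ arcs, starts with $u^-$, and has $\dot Y<0$ inside its last arc.

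The proof needs one lemma. Say that $\psi$ is of *type $m$* on an interval if the interval can be cut into $m$ consecutive, possibly degenerate, pieces on which $\psi\ge0,\ \psi\le0,\ \psi\ge0,\dots$ almost everywhere. Type $0$ means $\psi=0$ almost everywhere.

**Lemma 1.** Let $\dot\varphi=\psi-c(t)\varphi$, with $c$ continuous.

(a) If $\psi\equiv0$, then $\varphi$ vanishes identically or nowhere. If $\psi$ is continuous with at most $m$ zeros, then $\varphi$ has at most $m+1$ zeros.

(b) If $\psi$ is of type $m\ge1$ on $[s,t]$ and $\varphi(s)=\varphi(t)=0$, then $\varphi$ is of type $m-1$.

*Proof.* An integrating factor reduces to $c=0$, and (a) follows from Rolle's theorem.

In (b), $\varphi$ is alternately nondecreasing and nonincreasing on the $m$ pieces. For $m=1$ it vanishes. Otherwise it is nonnegative on the first piece and has weak sign $(-1)^m$ on the last. For $1<r<m$, the $r$th piece splits into an initial part of weak sign $(-1)^r$ and a final part of weak sign $(-1)^{r-1}$. Joining adjacent parts of equal sign leaves $m-1$ pieces. ∎

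The differences $d_l$ between the components of two solutions of (1) satisfy

$$\dot d_l=d_{l+1}-c_l(t)d_l,\qquad c_1=0, \tag{3}$$

where each $c_l$ is continuous and $d_{n+1}$ is the difference of the inputs. Also, wherever $u$ is bang-bang, $u-\tilde u$ has the weak sign of $u$ for every admissible $\tilde u$.

*Proof of Theorem 1.* (a) The linearization at rest is controllable. Hence, for every $\varepsilon>0$, a neighborhood of $we_1$ can be steered to $we_1$ within time $\varepsilon$. The system is invariant under translations of $y$, so any rest state can be steered to any other. Continuous dependence on initial states now shows that $\mathcal D$ is open and that $T$ is finite and upper semicontinuous.

An optimal input exists by Filippov's theorem. By the maximum principle [17], it maximizes $\lambda_nu$ for a nonzero solution of

$$\dot\lambda_l=g_l'(x_l)\lambda_l-\lambda_{l-1},\qquad\lambda_0=0.$$

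The first component of $\lambda$ that is not identically zero has no zeros. By Lemma 1(a), $\lambda_n$ has at most $n-1$ zeros. So the input is bang-bang with at most $n$ arcs.

Conversely, let such an input $u$ reach $we_1$ at time $L$. Let $\tilde u$ reach it no later, and extend $\tilde u$ by zero. Then $u-\tilde u$ or its negative is of type $n$ on $[0,L]$, and all $d_l$ with $l\le n$ vanish at both ends. Applying Lemma 1(b) $n$ times gives $d_1\equiv0$. By (3), $\tilde u=u$ almost everywhere on $[0,L]$.

(b) Let $(x^\nu,w^\nu)\to(x,w)$. Describe each plan by its first input value and $n$ nonnegative arc lengths. The lengths are bounded, by upper semicontinuity. Every limit describes a bang-bang input with at most $n$ arcs that steers $x$ to $we_1$. By (a), this is the plan. Both assertions follow.

(c) Let $L$ be the longer of the two durations. One of the two inputs is bang-bang on all of $[0,L]$, so their difference or its negative is of type $n$. Moreover $d_l(L)=0$ for $2\le l\le n$. By Lemma 1(b), $\dot d_1=d_2$ has a single weak sign. Since $d_1(L)=b-w>0$, it is nonnegative.

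(d) The arguments for (a) and (b) apply to the subsystem $(x_2,\dots,x_n)$ with target $0$, since $g_1=0$ was used only to move the target. They give an input with at most $n-1$ arcs that stops the agent at a position $\sigma(x)$ depending continuously on $x$. For $n=1$, put $\sigma(x)=x$. By (a), this input is the plan to $\sigma(x)$.

Suppose that the plan to $w$ starts with $u^-$ or has fewer than $n$ arcs. Allowing empty pieces, we can write it as $u^-,u^+,\dots$ on $n$ pieces. Likewise we can write the plan to $\sigma(x)$ as $u^+,u^-,\dots$ on $n$ pieces. Whichever plan is longer, the second input minus the first is of type $n$. As in (c), this gives $\sigma(x)\ge w$.

So for $w>\sigma(x)$ the plan has $n$ arcs and starts with $u^+$. On its last arc, $u$ has sign $(-1)^{n-1}$. Write $g_l(x_l)=c_l(t)x_l$ and integrate backward from $x_l(T)=0$. For $l=n,\dots,2$, this shows that $x_l$ has the strict sign opposite to that of $x_{l+1}$. Hence $\dot Y=x_2>0$. The case $w<\sigma(x)$ is symmetric. ∎

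We say that a solution of (1) in $\mathcal D$ *tracks* a signal $w(\cdot)$ if, for almost every $t$,

$$u(t)=u^+\ \text{ when }\sigma(x(t))<w(t),\qquad u(t)=u^-\ \text{ when }\sigma(x(t))>w(t). \tag{4}$$

Every tail of a plan is a plan. Therefore each agent of the RHC scheme tracks its target signal.

## IV. Consensus Analysis

The reflection $x\mapsto-x$ preserves the class (1). Each statement below about upper bounds thus has a mirror image for lower bounds, which we use without further comment.

### A. Comparison Principle

Fix $b$ and a solution $x(\cdot)$ in $\mathcal D$. Consider the plan to $b$ that the agent *would* issue at time $s$. Its position and arrival time are

$$p_s(t)=Y(t-s;x(s),b)\quad(t\ge s),\qquad \theta(s)=s+T(x(s),b).$$

The function $\theta$ is continuous, and it is nondecreasing by optimality.

**Theorem 2.** Let Assumption 1 hold, and let $x(\cdot)$ track a signal $w(\cdot)\le b$. Then $p_{s'}(t)\le p_s(t)$ whenever $s\le s'\le t$. In particular, if $a\le w(\cdot)\le b$ on $[0,t]$, then

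$$Y(t;x(0),a)\le y(t)\le Y(t;x(0),b). \tag{5}$$

Constant targets attain both bounds. By Theorem 1(c), an agent that starts at rest in $[a,b]$ never leaves $[a,b]$, however its target moves in that interval. Taking $a=b$ shows that the only solution tracking a constant is the plan.

The key step is the following local statement.

**Lemma 2.** Let $x(\cdot)$ be any solution in $\mathcal D$, and let $\sigma(x(s))<b$. For all $s'>s$ close enough to $s$, we have $\sigma(x(s'))<b$, and one of the following holds:

(i) on $[s,s']$, the solution coincides with the plan to $b$ issued at $s$;

(ii) $p_{s'}(t)<p_s(t)$ for $s'\le t<\theta(s')$.

In both cases $p_{s'}\le p_s$ on $[s',\infty)$.

*Proof.* By Theorem 1(b) and (d), for $s'$ near $s$ the plan issued at $s'$ has $n$ arcs and starts with $u^+$, and its last arc begins before $\theta(s)$. Let $u$ be the input of the plan issued at $s$. Let $\tilde u$ be the actual input on $[s,s']$, followed by the plan issued at $s'$. If $\theta(s')=\theta(s)$, uniqueness gives (i).

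Suppose $\theta(s')>\theta(s)$. On $[s,\theta(s)]$, the difference $u-\tilde u$ has the alternating signs of the $n$ arcs of $u$. On $[\theta(s),\theta(s')]$ it equals $-\tilde u$, whose sign is opposite to that of the last arc. So $u-\tilde u$ is of type $n+1$ on $[s,\theta(s')]$.

The two states agree at both ends of this interval. Applying Lemma 1(b) to (3) for $l=n,\dots,2$ shows that $d_2$ is of type $2$. Thus $d_1$ is first nondecreasing and then nonincreasing, and it vanishes at both ends. In particular $d_1\ge0$.

On $[\theta(s),\theta(s'))$ we have $d_1=b-p_{s'}>0$, by Theorem 1(d). If $d_1$ vanished at some $t\in[s',\theta(s))$, its shape would force $d_1\equiv0$ on $[s,t]$. This would give (i) and $\theta(s')=\theta(s)$, a contradiction. So (ii) holds. After $\theta(s')$, both plans are at rest at $b$. ∎

*Proof of Theorem 2.* Assume first that $w(\cdot)\le b-\varepsilon$ for some $\varepsilon>0$. Fix $t$ and put $f(s)=p_s(t)$, which is continuous. To prove that $f$ is nonincreasing, it suffices to show that $f(s')\le f(s)$ for all $s'>s$ near each $s<t$.

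If $\sigma(x(s))<b$, this is Lemma 2. Hence $f$ is nonincreasing on every interval on which $\sigma<b$.

If $\sigma(x(s))\ge b$, then $\sigma>w$ near $s$, so $u=u^-$ on some interval $[s,s+\delta]$. Take $s'$ in this interval. Let $r$ be the last time in $[s,s']$ with $\sigma(x(r))\ge b$. The plan from $x(r)$ to $b$ starts with $u^-$ or has fewer than $n$ arcs. Preceded by $u^-$ on $[s,r]$, it still has at most $n$ arcs. By Theorem 1(a), the combined input is the plan from $x(s)$, so $f(r)=f(s)$. Since $\sigma<b$ on $(r,s']$, we obtain $f(s')\le f(r)=f(s)$.

For the general case, replace $b$ by $b+\varepsilon$ and let $\varepsilon\to0$, using Theorem 1(b). Finally, $y(t)=p_t(t)\le p_0(t)$ is the upper bound in (5). ∎

### B. Consensus on Switching Networks

Define

$$\beta(x)=\min\{b:\ Y(t;x,b)\le b\ \text{ for all }t\ge0\},\qquad \alpha(x)=\max\{a:\ Y(t;x,a)\ge a\ \text{ for all }t\ge0\}.$$

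These are well defined. By Theorem 1(c), $Y(t;x,b)-b$ is nonincreasing in $b$. For $b\ge\sigma(x)$, the same result shows that $Y(\cdot;x,b)$ is nondecreasing after time $T(x,\sigma(x))$, and hence at most $b$ from then on. Before that time it is bounded independently of $b$. So the values $b$ in the definition form a nonempty closed half-line, bounded below by $y$.

This argument also shows that $\beta$ is locally bounded. By continuity, the sets $\{\beta\le b\}$ are closed in $\mathcal D$. Both $y$ and, by Theorem 1(d), $\sigma(x)$ lie in $[\alpha(x),\beta(x)]$. At rest this interval is a point. It will play the role that the position plays for a first-order agent.

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $x_i(0)\in\mathcal D_i$ for all $i$. Then Problem 1 is always feasible, and all positions remain in

$$\big[\min_i\alpha_i(x_i(0)),\ \max_i\beta_i(x_i(0))\big].$$

If the network is uniformly rooted, the agents achieve consensus. For a fixed graph, consensus from all such initial states holds if and only if the graph contains a spanning tree.

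No controller can enlarge this set of initial states: $\mathcal D_i$ is open, so a solution converging to rest must start in it. The proof needs two lemmas.

**Lemma 3.** Let $x(\cdot)$ track $w(\cdot)\le b$ on $[s_0,s_1]$.

(a) If $\beta(x(s_0))\le b$, or if $s_1\ge\theta(s_0)$, then $\beta(x(s_1))\le b$.

(b) Suppose that $\beta(x(s_0))\le b$ and that $x(\cdot)$ is not the plan to $b$ issued at $s_0$. Then there is $s\in(s_0,s_1]$ with $p_s<b$ on $[s,\theta(s))$ and $\beta(x(s))<b$.

*Proof.* (a) In either case, Theorem 2 gives $p_{s_1}\le p_{s_0}\le b$ on $[s_1,\infty)$.

(b) By (a), $\sigma\le\beta\le b$ throughout. Suppose that only case (i) of Lemma 2 occurs. Then every time with $\sigma<b$ is followed by an interval on which $u=u^+$. So $x(\cdot)$ tracks the constant $b$ and is the plan, contrary to the hypothesis.

Hence case (ii) occurs. It gives $s\in(s_0,s_1]$ with $\sigma(x(s))<b$ and $p_s<b$ on $[s,\theta(s))$. Choose a time $t_*$ inside the last arc of this plan. For $b'<b$ close to $b$, Theorem 1(b) shows that the plan to $b'$ stays below $b'$ until $t_*$, and that $t_*$ lies in its last arc. By Theorem 1(d), it then increases to $b'$. Thus $\beta(x(s))\le b'$. ∎

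**Lemma 4.** Given $a\le b$, there is a compact set $K\subset\mathcal D$ with the following property. Every solution on $[0,\infty)$ with $[\alpha(x(t)),\beta(x(t))]\subset[a,b]$ for all $t$ lies in $K$ for $t\ge1$.

*Proof.* We first bound the state using only $a\le y\le b$. We claim that, for each $l\le n$ and $\ell>0$, there is $R$ such that every time interval of length $\ell$ contains a time with $|x_l|\le R$. This is clear for $l=1$.

Suppose it holds for $l$, with length $\ell/3$ and bound $R>0$. Suppose also that

$$|x_{l+1}|>\max_{|s|\le R}|g_l(s)|+6R/\ell$$

on an interval of length $\ell$. There $x_l$ crosses $[-R,R]$ at most once, in time less than $\ell/3$. This leaves a subinterval of length $\ell/3$ on which $|x_l|>R$, a contradiction. The claim follows by induction.

Take $\ell=1/n$. Gronwall's inequality and Assumption 1 then bound $x_n$ for $t\ge1/n$, next $x_{n-1}$ for $t\ge2/n$, and so on. Hence $|x(t)|\le R_0$ for $t\ge1$, where $R_0$ does not depend on the solution.

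Next, by Theorem 1(c), the plan from $x(t)$ to $b$ has its position in $[a,b]$. Suppose that such plans had arbitrarily long arcs. The first part and a passage to the limit would give a bounded solution on $[0,\infty)$ with a constant input $u^\pm$. Its derivative $v=\dot x$ satisfies

$$\dot v_l=v_{l+1}-g_l'(x_l)v_l,\qquad v_{n+1}=0.$$

By Lemma 1(a), each $v_l$ vanishes identically or has finitely many zeros. So each component of $x$ is eventually monotone, and the solution converges to an equilibrium. This is impossible with $u\ne0$.

Therefore $T(x(t),b)\le T_0$ uniformly. The set $K=\{x\in\mathcal D:|x|\le R_0,\ T(x,b)\le T_0\}$ is compact, because a limit of plans with bounded arc lengths again reaches $be_1$. ∎

*Proof of Theorem 3.* Plans stay in $\mathcal D_i$, which gives feasibility.

*Step 1: nested intervals.* Let $\overline V(t)$ be the largest of the numbers $\beta_i(x_i(t))$, $w_i(t)$ and $y_i(s)$, over all $i$ and all $s\in[t-\tau,t]$. New targets are averages of such positions, so Lemma 3(a) shows that $\overline V$ is nonincreasing. Its mirror image $\underline V$ is nondecreasing. This proves the bound on the positions.

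Let $b=\lim\overline V$ and $a=\lim\underline V$. By Lemma 4, the states stay in compact subsets of the $\mathcal D_i$. So $T_i(x_i(t),c)\le\bar T$ for some $\bar T$, all $i$ and $t$, and all $c\in[\underline V(0),\overline V(0)]$.

Put $L=\tau+H+\bar T$. Every interval $[t,t+L]$ contains a time at which $\max_iy_i\ge b$. Otherwise all positions on it are at most some $b'<b$, and all targets on $[t+\tau+H,t+L]$ are at most $b'$. Lemma 3(a) then gives $\overline V(t+L)\le b'$, a contradiction.

*Step 2: limit solutions.* Shift time by any sequence tending to infinity. Along a subsequence, the states converge locally uniformly. By Assumption 2 and a diagonal argument, we may also assume that the replanning instants, neighbor sets, weights and delays converge.

By Theorem 1(b), the limit is a solution of the RHC scheme on all of $\mathbb R$. It satisfies Assumption 2 and is uniformly rooted. Along it, $a\le\alpha_i\le\beta_i\le b$. Some position equals $b$, and some position equals $a$, in every interval of length $L$.

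*Step 3: $a=b$.* Work with a limit solution. Suppose that $\beta_i<b$ at one replanning instant of agent $i$. Then its new target is at most $\gamma y_i+(1-\gamma)b<b$. By Lemma 3(a), $\beta_i<b$ up to and including the next instant, and by induction forever. In particular, $y_i<b$ from then on.

Let $U_b$ be the set of the other agents, which have $\beta_i=b$ at all their replanning instants. It is nonempty, because the value $b$ keeps being attained.

An agent in $U_b$ follows the plan to $b$ on each of its replanning intervals. This is clear if its target is $b$. If its target is smaller and it departed from that plan, Lemma 3(b) followed by Lemma 3(a) would give $\beta_i<b$ at the next instant.

So each agent in $U_b$ is eventually at rest at $b$. Its targets must then equal $b$, and by (2) every position it receives equals $b$. Hence, after some time, no edge enters $U_b$ from outside.

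Symmetrically, there is a nonempty set $U_a$ of agents that are eventually at rest at $a$, which eventually no edge enters. If $a<b$, the two sets are disjoint. Then $\mathcal G[t,t+\Theta]$ has no spanning tree for large $t$, a contradiction.

Thus $a=b$. In every limit solution all positions are constant, so by (1) all agents are at rest. Therefore $x_i(t)\to be_1$.

Finally, a fixed graph with a spanning tree is uniformly rooted. A graph without one has two disjoint nonempty groups that no edge enters. If these groups start at rest at different positions, they stay there. ∎

### C. Consensus Time for Integrator Chains

The least time in which a centralized controller can bring all agents to rest at a common position is

$$T^*=\inf_c\max_iT_i(x_i(0),c).$$

**Theorem 4.** Let the agents be $y_i^{(n)}=u_i\in[u_i^-,u_i^+]$, with a common order $n\ge2$. Let $W$ be a row-stochastic matrix with positive diagonal whose graph contains a spanning tree. There is a constant $C$, depending only on $n$, $W$ and the input bounds, with the following property. If $\eta\ge0$ and each agent tracks

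$$w_i(t)=\sum_jW_{ij}\,y_j(t-\tau_{ij}(t)),\qquad0\le\tau_{ij}(t)\le\eta,$$

on $[0,\infty)$, then

$$|y_i(t)-y_j(t')|\le C\eta^n\qquad\text{for all }i,j\text{ and all }t,t'\ge CT^*. \tag{6}$$

The sampled scheme with weights $W$ is covered by $\eta=H+\tau$. The case $\eta=0$ is continuous replanning, for which solutions exist as limits of sampled ones. In that case all agents are at rest at a common position by time $CT^*$.

*Proof.* *Step 1: nested intervals.* Now let $\overline V(t)$ be the largest of the numbers $\beta_i(x_i(t))$ and $y_i(s)$ with $s\in[t-\eta,t]$. Define $\underline V$ symmetrically, and put $\Delta=\overline V-\underline V$.

Fix $t_0$. Let $m(t)$ be the larger of $\overline V(t_0)$ and the highest position attained on $[t_0,t]$. All targets on $[t_0,t]$ are at most $m(t)$, so $\beta_i(x_i(t))\le m(t)$ by Lemma 3(a). If $y_i(t)=m(t)$, the plan to $m(t)$ starts at $m(t)$ and never exceeds it, so $\dot y_i(t)\le0$.

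Since $n\ge2$, the positions are $C^1$. Hence $m$ has zero right derivative everywhere and is constant. So $\overline V$ is nonincreasing, and $\underline V$ is nondecreasing.

*Step 2: a contraction.* We claim that there are $L_0,\eta_0>0$ such that

$$\eta\le\eta_0\ \text{ and }\ \Delta(t)\le1\quad\Longrightarrow\quad\Delta(t+L_0)\le\tfrac12. \tag{7}$$

Otherwise there are solutions, indexed by $\nu$, with $\eta_\nu\to0$ and with $\frac12<\Delta\le1$ on an interval of length $\nu^2$. On some subinterval of length $\nu$, $\Delta$ drops by at most $1/\nu$. Shift the midpoint of that subinterval to time $0$, and translate the positions into $[0,1]$.

By Lemma 4, we can pass to a subsequence along which the states converge locally uniformly and the inputs converge weakly. We may also assume that $\overline V$ and $\underline V$ converge locally uniformly to constants $b$ and $a$, with $b-a\ge\frac12$.

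The limit is a bounded solution on $\mathbb R$ with $a\le\alpha_i\le\beta_i\le b$. It tracks $w=Wy$, because each strict inequality in (4) holds locally for the approximating solutions. The argument in Step 1 of the proof of Theorem 3 shows that both $b$ and $a$ are attained by positions. We derive a contradiction from two facts about this limit.

*(i) If $y_i(t_1)=b$, then $x_i(t_1)=be_1$.* Otherwise $\theta(t_1)>t_1$. The state is bounded, so $\theta(s)\to-\infty$ as $s\to-\infty$. Choose $s_0<t_1$ with $t_1<\theta(s_0)<\theta(t_1)$. The solution on $[s_0,t_1]$ is then not the plan to $b$. Lemma 3(b) gives $s\in(s_0,t_1]$ with $p_s(t_1)<b$. By Theorem 2, $y_i(t_1)<b$, a contradiction.

*(ii) If $y_i(t_1)=b$, then $w_i(t_1)=b$.* Otherwise let $(t_0,t_1]$ be the maximal interval ending at $t_1$ on which $w_i<b$. By (4), the agent cannot stay at rest at $b$ on any nondegenerate part of it.

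If $t_0$ is finite, then $w_i(t_0)=b$. Since $W_{ii}>0$, this gives $y_i(t_0)=b$, and so $x_i(t_0)=be_1$ by (i). In this case take $s_0=t_0$. If $t_0=-\infty$, take any $s_0$ with $\theta(s_0)<t_1$.

In both cases the solution on $[s_0,t_1]$ is not the plan to $b$. By Lemma 3(b), $\beta_i<b$ at some $s\in(s_0,t_1]$. The target is continuous and below $b$ on $[s,t_1]$, so Lemma 3(a) gives $y_i(t_1)<b$, a contradiction.

By (i) and (ii), when an agent is at $b$, all its neighbors are at rest at $b$. Following the edges backward, all roots of the graph are at rest at $b$ at that time. Roots listen only to roots. Step 1, applied to this subnetwork, shows that they stay at $b$ forever. Symmetrically, they stay at $a$ from some time on. This contradiction proves (7).

*Step 3: scaling.* For $\rho>0$, the map $y(t)\mapsto\rho^{-n}y(\rho t)$ preserves the dynamics, the input bounds, the plans and the rule (4). It divides delays by $\rho$ and $\Delta$ by $\rho^n$. So (7) becomes

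$$\rho\ge\eta/\eta_0\ \text{ and }\ \Delta(t)\le\rho^n\quad\Longrightarrow\quad\Delta(t+L_0\rho)\le\rho^n/2.$$

The set $\{x:T_i(x,0)\le1\}$ is bounded, so $\alpha_i$ and $\beta_i$ are bounded on it. By translation and scaling, $\Delta(0)\le(C_0T^*)^n$ for a constant $C_0$. If $T^*=0$, we are done.

Otherwise, apply the contraction with $\rho_k=2^{-k/n}C_0T^*$ for $k=0,1,\dots$, as long as $\rho_k\ge\eta/\eta_0$. The total time used is at most $L_0C_0T^*/(1-2^{-1/n})$. After it, $\Delta\le(\eta/\eta_0)^n$. The intervals $[\underline V,\overline V]$ are nested, so (6) follows. ∎

## V. Case Studies

### A. Minimum-Time Agents

For the double integrator with $|u|\le1$, we have $\sigma=y+\dot y|\dot y|/2$, and $[\alpha,\beta]$ is the segment between $y$ and $\sigma$.

Next consider a vehicle with drag and actuator lag,

$$\dot y=v,\qquad\dot v=F-c\,v|v|,\qquad\dot F=(u-F)/\mu,\qquad c,\mu>0.$$

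It has the form (1) after rescaling $u$. With $u=0$, both $F$ and $v$ tend to zero, so $\mathcal D=\mathbb R^3$.

A linearized cart with an inverted pendulum has eigenvalues $0,0,\pm\omega$, and is covered by Remark 1. Theorem 3 applies to any mixture of these agents.

The positive diagonal in Theorem 4 cannot be dropped. Put $z(t)=(t^2-1)/2$ on $[0,1]$, and extend it by $z(2-t)=-z(t)$ and $z(t+2)=-z(t)$. For a double integrator with position $z$, the quantity $z(t+1)-\sigma$ equals

- $(1-t)(1+3t)/2>0$ on $(0,1)$, where $\ddot z=1$;
- $-(t-1)^2/2<0$ on $(1,2)$, where $\ddot z=-1$.

Hence $y_i(t)=z(t+i)$ is a periodic solution of four agents on a directed ring with $w_i=y_{i+1}$.

### B. Quadratic Criterion

Under input bounds, the consensus property of Theorem 3 is lost if time is replaced by a quadratic cost of the kind used in [5], even with an infinite horizon.

**Proposition 1.** Let $q\ge0$ and $r>0$. Consider double integrators with $|u|\le1$ that replace Problem 1 by the minimization of

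$$\int_0^\infty\big[(y-w)^2+q\dot y^2+ru^2\big]\,dt.$$

There is a uniformly rooted network of three agents, satisfying Assumption 2 and starting at rest, that does not achieve consensus.

*Proof.* We use Fuller's result [18], [19]. For $\ddot z=u$ with $|u|\le1$ and a nonzero initial state, the unique minimizer of $\int_0^\infty z^2dt$ reaches the origin in finite time, and $z$ changes sign infinitely often before then.

Let $y_D$ be the optimal response to $w=0$ from rest at $-D$. Then $z_D(t)=y_D(\sqrt D\,t)/D$ starts at rest at $-1$ and minimizes

$$\int_0^\infty\big[z^2+qD^{-1}\dot z^2+rD^{-2}u^2\big]\,dt.$$

Use Fuller's input as a competitor and apply Fatou's lemma. This shows that every locally uniform limit of $z_D$ as $D\to\infty$ is Fuller's solution. So we can fix $D$ and $t_0$ with $y_D(t_0)>0$.

The optimal cost is a finite convex function of the initial state, so it is continuous, and it is positive away from the origin. The optimal solution is unique by strict convexity, and therefore depends continuously on the initial state. The remaining cost decreases to zero along optimal solutions, uniformly on compact sets by Dini's theorem.

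Hence there are $\varepsilon\in(0,D)$, $\delta>0$ and $H_0>t_0$ with the following property. Every optimal solution starting within $\varepsilon$ of $(-D,0)$ has $y(t_0)>\delta$, and is within $\varepsilon$ of the origin at time $H_0$.

Put agents 1 and 2 at $D/2+\delta$ and $-D/2-\delta$, and agent 3 at $-D/2$. Agent 3 replans at the times $kH_0$ and listens alternately to agents 1 and 2. Choose its weights so that its targets are exactly $D/2,-D/2,D/2,\dots$. By induction, each leg starts within $\varepsilon$ of rest at the opposite target. So the weights stay in a compact subset of $(0,1)$.

Within time $t_0$ of the start of each leg, agent 3 passes through the position of the agent to which it is listening. Let that agent replan at this moment, giving weight $\frac12$ to agent 3. At time $0$, agents 1 and 2 use only their own positions.

The network is uniformly rooted and satisfies Assumption 2. Yet the targets of agents 1 and 2 always equal their own positions, so they never move. ∎

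## VI. CONCLUSIONS

For single-input cascades ending in an integrator, time-optimal feedback obeys an exact comparison principle with respect to moving targets. As a result, the plain scheme of measuring the neighbors, holding their average and steering optimally to it achieves consensus under hard input bounds, on uniformly rooted switching networks satisfying Assumption 2. For integrator chains of a common order $n\ge2$ on a fixed graph, continuous replanning also attains the centralized minimum time up to a factor depending on the order, the network and the input bounds.

The results do not cover complex eigenvalues, coupled inputs or state constraints, and the constant in Theorem 4 is not explicit. The absence of zeros matters. In a double integrator's rest-to-rest move over a small distance $D$ with $|u|\le1$, the output $y+\dot y$ reaches $D/2+\sqrt D$, and so overshoots.
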